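\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\begin{document}

\title{The exact condition for label consistency in clustering high-dimension, low-sample size data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance vector clustering and its successors recover the true clusters, as the dimension $p$ grows with the sample size $N$ fixed, under various sufficient conditions. We give a condition that is necessary as well. For a nonparametric class of populations with weakly dependent variables, a procedure that treats the variables symmetrically can be label consistent if and only if an explicit Hellinger index $\Lambda$ diverges. We also propose a method without tuning parameters, called swap histogram clustering. It is consistent under the conditions known for distance vector clustering. It attains the exact condition for categorical data, and attains it up to a power of $\log p$ for bounded signals in correlated Gaussian noise. For Gaussian noise of unit variance, we prove that the boundary for procedures that do not know the populations is $\Lambda\asymp(\log p/\log\log p)^{N/2}$.
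\end{abstract}

\section{Introduction}\label{section:1}

In high-dimension, low-sample size (HDLSS) data, the Euclidean distances between observations concentrate (Hall et al., 2005), and the nearest neighbor of an object may lie in another cluster. Methods designed for such data use maximal data piling (Ahn et al., 2012) or principal components (Yata and Aoshima, 2015). Terada (2013) proposed distance vector clustering, which compares the rows of the distance matrix. He proved its label consistency when the dimension $p$ grows with the sample size $N$ fixed, provided that $\|\bm\mu_k-\bm\mu_l\|^2$ or $|\mathrm{tr}\,\Sigma_k-\mathrm{tr}\,\Sigma_l|$ is of order $p$ for every two populations. Here $\bm\mu_k$ and $\Sigma_k$ are the mean and covariance of the $k$-th population.

The strongest extension that we know of is due to Sarkar and Ghosh (2020). For weakly dependent variables, their MADD dissimilarities need only a separation of larger order than $\sqrt p$, and they also detect other differences between the marginal distributions. Sharp thresholds are known for Gaussian location mixtures with a growing sample size (Jin et al., 2017; Chen and Yang, 2021; Ndaoud, 2022). None of these results tells us, for given populations and fixed $N$, whether the labels can be recovered at all.

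We answer this question for procedures that do not depend on the order of the variables, a class that contains all the HDLSS methods above. Pick a column of the data matrix at random, and exchange two of its entries that belong to different clusters. Let $\Lambda$ be $p$ times the smallest squared Hellinger distance by which such an exchange moves the law of the column. We prove the following.
\begin{enumerate}
\item In a nonparametric class of models, which includes Gaussian populations with bounded means and arbitrary well-conditioned covariances, label consistency is possible \emph{if and only if} $\Lambda\to\infty$ (Proposition \ref{prop:iff}). This holds for each sequence of populations, not only in the worst case.
\item Swap histogram clustering is consistent under Terada's conditions (Proposition \ref{prop:old}). For categorical data in the above class it is consistent whenever $\Lambda\to\infty$. With Gaussian noise it loses at most a power of $\log p$ (Proposition \ref{prop:FG}). In contrast, distance vector clustering and every MADD can fail when $\Lambda\asymp\sqrt p$ (Example \ref{example:1}).
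\item A logarithmic loss cannot be avoided. For noise of unit variance, its exact order is $(\log p/\log\log p)^{N/2}$ (Proposition \ref{prop:price}).
\end{enumerate}
The necessity proof compares the unordered columns with an i.i.d. sample. Comparisons of this kind are the subject of Han and Niles-Weed (2024) and Liang and Han (2025). Their $\chi^2$ bounds show that an event which is rare for the i.i.d. sample is rare for a shuffled sample. We also need the opposite implication, and we prove the version that we use.

Section \ref{section:2} sets out the models and an example on which distances fail. Section \ref{section:3} presents the method and its consistency. Section \ref{section:4} proves the exact condition, and Section \ref{section:5} finds the boundary for unknown populations.

\section{Preliminaries and a limitation of distances}\label{section:2}

We fix the number of clusters $K\ge2$ and their sizes $n_k\ge2$, with $N=\sum_kn_k$. The $k$-th population is the law of $\bm X_k=(X_{k1},\dots,X_{kp})^T$, which may change with $p$, and $F_{ks}$ is the law of $X_{ks}$. Given a label vector $z=(z_1,\dots,z_N)$ with these cluster sizes, the rows of the data matrix $(x_{is})_{N\times p}$ are independent, and row $i$ comes from population $z_i$. The columns are denoted by $W_1,\dots,W_p\in\R^N$.

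A procedure, possibly randomized, returns a partition of $\{1,\dots,N\}$. It is \emph{label consistent} if, for every such $z$, it returns the partition defined by $z$ with probability tending to one. It is \emph{symmetric} if permuting the columns does not change the probability of any output.

The law of a randomly chosen column is
$$
m=m_z:=\frac1p\sum_{s=1}^pF_{z_1s}\otimes\dots\otimes F_{z_Ns}.
$$
Let $\tau=\tau_{ij}$ exchange coordinates $i$ and $j$ of $\R^N$, and let $m^\tau$ be the image of $m$ under $\tau$. With $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, put
$$
\Lambda_{ij}:=pH^2(m,m^{\tau_{ij}}),\qquad \Lambda:=\min_{z_i\ne z_j}\Lambda_{ij}.
$$
The index $\Lambda$ depends only on the marginals and the cluster sizes. We use the same letter for a measure and its density. Limits are taken as $p\to\infty$, we write $\ell=\log p$, and $c,C$ denote positive constants that do not depend on $p$. We shall use
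\begin{equation}\label{eq:hel}
\frac{(a-b)^2}{2(a+b)}\le(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{a+b}\qquad(a,b\ge0).
\end{equation}

For $L\ge1$, we call random elements $Y_1,\dots,Y_p$ \emph{$L$-weakly dependent} if
$$
\Var\sum_su_s(Y_s)\le L\sum_s\Var\,u_s(Y_s)
$$
for all bounded measurable $u_s$. The following facts are standard.

\begin{lemma}\label{lemma:wd}
\begin{description}
\item[a)] Variables that are $\rho$-mixing in some order are $L$-weakly dependent with $L=1+2\sum_{1\le r<p}\rho(r)=o(p)$.
\item[b)] A Gaussian vector with correlation matrix $R$ is $\|R\|_{\rm op}$-weakly dependent.
\item[c)] If $(Y_s)$ and $(Y'_s)$ are independent of each other and $L$-weakly dependent, then the pairs $(Y_s,Y'_s)$ are $L$-weakly dependent.
\item[d)] Let $(Y_s)$ be $L$-weakly dependent. If, given $(Y_s)$, the $X_s$ are independent and the law of $X_s$ depends only on $Y_s$, then $(X_s)$ is $L$-weakly dependent.
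\end{description}
\end{lemma}
\begin{proof}
For a), bound each covariance by $\rho(|s-t|)$ times the mean of the two variances. For b), the Hermite expansion writes the variance as $\sum_{j\ge1}\bm c_j^TR^{\circ j}\bm c_j$, where $\sum_j\|\bm c_j\|^2=\sum_s\Var\,u_s$. Schur's inequality for entrywise products gives $\|R^{\circ j}\|_{\rm op}\le\|R\|_{\rm op}$. For c) and d), condition on $(Y_s)$. The mean conditional variance of the sum is at most $L\sum_s\E\Var(u_s\mid Y_s)$, and the variance of its conditional mean is at most $L\sum_s\Var\,\E(u_s\mid Y_s)$.
\end{proof}

We call a model \emph{regular} if the following conditions hold. The constants $L,B,c_0>0$ and $\gamma\in(0,1/2]$, the positive functions $g,w$, and the $\sigma$-finite reference measure on $\R$ do not depend on $p$.
\begin{description}
\item[\rm (A)] For each $k$ there are $L$-weakly dependent latent elements $Y_{k1},\dots,Y_{kp}$, given which the $X_{ks}$ are independent with densities $f_{ks}(\cdot\mid Y_{ks})$.
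\item[\rm (B)] $f_{ks}\le B$, and $\PP\{f_{ks}(\cdot\mid Y_{ks})\ge g\}\ge c_0$.
\item[\rm (C)] $\E f_{ks}(x\mid Y_{ks})^2\le w(x)\,\E f_{ks}(x\mid Y_{ks})$, and $\int wg^{-2\gamma}<\infty$.
\end{description}
Our main examples are the following, with $L,B\ge1$ fixed.
\begin{description}
\item[Model F.] The data take values in a fixed finite subset of $\R$, and (A) holds with all conditional probabilities at least $1/B$.
\item[Model G.] $\bm X_k=\bm U_k+\bm G_k$, where $\bm U_k\in[-B,B]^p$ is any $L$-weakly dependent vector, $\bm G_k\sim N_p(\bm0,\Omega_k)$ is independent of $\bm U_k$, and the eigenvalues of $\Omega_k$ lie in $[1/B,B]$.
\item[Model G$_1$.] This is Model G with all diagonal entries of each $\Omega_k$ equal to one.
\end{description}

\begin{lemma}\label{lemma:reg}
Models F and G are regular.
\end{lemma}
\begin{proof}
For Model F, take counting measure, $g=1/B$ and $w=1$. For Model G, let $v=1/(2B)$ and let $\phi_v$ be the $N(0,v)$ density. Write $\bm X_k=\bm Y_k+\sqrt v\bm Z$, where $\bm Z$ is standard normal and $\bm Y_k$ is $\bm U_k$ plus a Gaussian vector with covariance $\Omega_k-vI_p$. Lemma \ref{lemma:wd} gives (A) with constant $\max(L,2B^2)$. Since $\PP(|Y_{ks}|\le2B)\ge1/2$, condition (B) holds with $g(x)=ce^{-x^2/v}$.

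Let $\sigma^2\in[2v,B]$ be the $s$-th diagonal entry of $\Omega_k$. Given $U_{ks}=u$, the first two moments of $\phi_v(x-Y_{ks})$ are $\phi_{\sigma^2}(x-u)$ and $(4\pi v)^{-1/2}\phi_{\sigma^2-v/2}(x-u)$. The second is at most $w(x):=Ce^{-cx^2}$ times the first, uniformly in $u$ and $\sigma$. Averaging over $u$ gives (C) for small $\gamma$.
\end{proof}

Distances can miss a signal with a large index, even for independent Gaussian variables.

\begin{example}\label{example:1}
Let $K=2$, let $p$ be even, and let $0<\epsilon=\epsilon_p\to0$. Take independent variables
$$
X_{1s}\sim N(\mu_s,1),\qquad X_{2s}\sim N(\mu_s,1+\epsilon\mu_s),\qquad \mu_s=(-1)^s.
$$
The two populations have the same mean and the same total variance, and $\Lambda\asymp p\epsilon^2$. If $\epsilon=O(p^{-1/4})$, no procedure based on the distance matrix, the inner product matrix or any collection of MADD matrices is label consistent. The method of Section \ref{section:3} is consistent when $\epsilon\sqrt p\to\infty$, and no symmetric procedure is consistent otherwise. We prove these claims at the end of Section \ref{section:4}.
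\end{example}

\section{Swap histogram clustering}\label{section:3}

\subsection{Main idea and algorithm}

If $i$ and $j$ belong to the same cluster, then $m^{\tau_{ij}}=m$. Distance vectors examine only a few consequences of this symmetry. Indeed, the Euclidean distances satisfy
$$
d_{it}^2-d_{jt}^2=\sum_s\{u(W_s)-u(\tau_{ij}W_s)\},\qquad u(x)=(x_i-x_t)^2,\quad t\ne i,j.
$$
We examine the whole symmetry through histograms of the columns. At a single resolution, our statistic is a Hellinger form of the symmetry statistic of Bowker (1948).

For $r\ge1$, cut $[-2^r,2^r)$ into half-open intervals of length $8^{-r}$, and add the two remaining half-lines. Products of these intervals form a partition $\mathcal Q_r$ of $\R^N$ into $d_r=(2\cdot16^r+2)^N$ cells.
\begin{description}
\item[Step 1.] For $1\le r\le\lceil\ell\rceil$ and $Q\in\mathcal Q_r$, count the number $N_Q$ of columns in $Q$. Only occupied cells need to be stored.
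\item[Step 2.] Form the matrix $\Xi=(\xi_{ij})_{N\times N}$, where
$$
\xi_{ij}:=\max_{r}\frac1{r\sqrt{d_r}}\Big\{\sum_{Q\in\mathcal Q_r}\big(\sqrt{N_Q}-\sqrt{N_{\tau_{ij}Q}}\big)^2\Big\}^{1/2}.
$$
\item[Step 3.] Divide the objects into $K$ groups by a $k$-means type or a hierarchical method with dissimilarity $\Xi$.
\end{description}

\subsection{Theoretical properties}

Let $\bar\xi_{ij}$ be obtained from $\xi_{ij}$ by replacing each $N_Q$ with its mean $p\,m(Q)$. It vanishes when $z_i=z_j$. Put $\Gamma:=\min_{z_i\ne z_j}\bar\xi_{ij}$. In Lemma \ref{lemma:dev} and Propositions \ref{prop:basic} and \ref{prop:old}, we assume that each $\bm X_k$ is $L$-weakly dependent, where $L$ may grow with $p$. Regularity is not required there.

\begin{lemma}\label{lemma:dev}
$\E\max_{i,j}(\xi_{ij}-\bar\xi_{ij})^2\le7L$.
\end{lemma}
\begin{proof}
By Lemma \ref{lemma:wd} c), the columns are $L$-weakly dependent, so $\Var N_Q\le Lp\,m(Q)$. By (\ref{eq:hel}), the sum $E_r:=\sum_{Q\in\mathcal Q_r}(\sqrt{N_Q}-\sqrt{p\,m(Q)})^2$ has mean at most $Ld_r$. Every $\tau_{ij}$ permutes $\mathcal Q_r$, so the triangle inequality bounds every $(\xi_{ij}-\bar\xi_{ij})^2$ by $4\sum_rE_r/(r^2d_r)$. The mean of this bound is at most $4L\pi^2/6$.
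\end{proof}

\subsubsection{$K$-means and hierarchical types}

For a partition $\mathcal C$, let $V(\mathcal C)=\sum_{A\in\mathcal C}(2|A|)^{-1}\sum_{i,j\in A}\xi_{ij}^2$. The $k$-means type method minimizes $V$ over partitions with $K$ blocks. Ward's method makes, at each stage, the merger that gives the smallest $V$.

\begin{prop}\label{prop:basic}
If $\Gamma^2/L\to\infty$, then swap histogram clustering is label consistent with the $k$-means type method, Ward's method, and single, complete or average linkage. If $K$ is unknown, joining $i$ and $j$ when $\xi_{ij}\le t_p$ is label consistent, provided that $t_p^2/L\to\infty$ and $t_p\le\Gamma/2$.
\end{prop}
\begin{proof}
Let $a$ be the largest $\xi_{ij}$ within clusters and $b$ the smallest between clusters. By Lemma \ref{lemma:dev}, $a=O_P(\sqrt L)$ and $b=\Gamma+O_P(\sqrt L)$. This proves the claim for thresholding. It also shows that $b>Na$ with probability tending to one, which settles the three linkages.

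On this event, a refinement of the true partition has $V\le Na^2/2$, while any other partition has $V\ge b^2/N>Na^2/2$. The only refinement with $K$ blocks is the true partition, so it is the $k$-means solution. A refinement with more than $K$ blocks admits a merger that is again a refinement, and Ward's method must choose such a merger.
\end{proof}

\subsubsection{Comparison with the earlier conditions}

For a continuous function $\psi$, put $D_{kl}=p^{-1}\sum_s\E\psi(|X_{ks}-X'_{ls}|)$, where the prime denotes an independent copy.

\begin{prop}\label{prop:old}
Suppose that $L=o(p)$, that the laws $m$ are tight, and that $p^{-1}\sum_s\E\psi(|X_{ks}-X'_{ls}|)^2$ is bounded for all $k,l$. If
\begin{equation}\label{eq:old}
\liminf_{p\to\infty}\max_{k'}|D_{kk'}-D_{lk'}|>0\qquad\text{for all }k\ne l,
\end{equation}
then $\Gamma\ge c\sqrt p$ for large $p$, and swap histogram clustering is label consistent.
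\end{prop}
\begin{proof}
Otherwise $\bar\xi_{ij}/\sqrt p\to0$ along a subsequence, for some pair with $z_i\ne z_j$. Along it, $m(Q)-m^\tau(Q)\to0$ for each cell of each level. Uniform approximation by step functions gives $\int u\,d(m-m^\tau)\to0$ for continuous $u$ with compact support. By tightness and the second moment bound, the same holds for $u(x)=\psi(|x_i-x_t|)$ with $t\ne i,j$. Thus $D_{z_iz_t}-D_{z_jz_t}\to0$. Every cluster contains such a $t$, which contradicts (\ref{eq:old}).
\end{proof}

The setting of Hall et al. (2005), used by Terada (2013), has bounded fourth moments and $\rho$-mixing in some order; we read the mixing condition as covering bounded functions. It also has limits $\sigma_k^2=\lim p^{-1}\mathrm{tr}\,\Sigma_k$ and $\delta_{kl}^2=\lim p^{-1}\|\bm\mu_k-\bm\mu_l\|^2$. For $\psi(t)=t^2$,
$$
D_{kl}-D_{kk}\to\delta_{kl}^2+\sigma_l^2-\sigma_k^2,\qquad D_{kl}-D_{ll}\to\delta_{kl}^2+\sigma_k^2-\sigma_l^2.
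$$
Hence Terada's condition, $\sigma_k\ne\sigma_l$ or $\delta_{kl}^2>0$, implies (\ref{eq:old}). For general $\psi$, so does the separation condition (A2) of Sarkar and Ghosh (2020), and our method need not know $\psi$.

Their $\sqrt p$ rate for a prescribed $\psi$ can be retained as well. It suffices to add to $\xi_{ij}$ the term
$$
p^{-1/2}\max_{t\ne i,j}\Big|\sum_s\{\psi(|x_{is}-x_{ts}|)-\psi(|x_{js}-x_{ts}|)\}\Big|.
$$
Under the same second moment bound this term has error $O_P(\sqrt L)$, so the proof of Proposition \ref{prop:basic} applies to the sum.

\subsubsection{Consistency in terms of $\Lambda$}

\begin{prop}\label{prop:FG}
Swap histogram clustering is label consistent
\begin{description}
\item[a)] in Model F, if $\Lambda\to\infty$;
\item[b)] in Model G, if $\Lambda/\{(\log p)^{2N}(\log\log p)^2\}\to\infty$.
\end{description}
\end{prop}
\begin{proof}
By Lemmas \ref{lemma:wd} and \ref{lemma:reg}, the weak dependence constant is bounded, so it suffices to prove $\Gamma\to\infty$. In Model F, a fixed level $r$ separates all possible columns, and hence $\Gamma^2\ge c\Lambda$.

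In Model G, fix a pair with $z_i\ne z_j$, and let $p$ be large, so that $\Lambda_{ij}\ge1$. Put
$$
f=m-m^\tau,\qquad \bar m=m+m^\tau,\qquad \rho=1/(\bar m+p^{-2}).
$$
Choose $r$ with $C_0\sqrt\ell\le2^r<2C_0\sqrt\ell$, and let $\mathcal R=[-2^r,2^r)^N$. For a large constant $C_0$ we have $\bar m(\mathcal R^c)\le p^{-2}$. Since $0\le f^2/\bar m-f^2\rho\le\min(p^{-2},\bar m)$, inequality (\ref{eq:hel}) gives
$$
b_0^2:=\int f^2\rho\ge\Lambda_{ij}/p-(|\mathcal R|+1)p^{-2}\ge\Lambda_{ij}/(2p).
$$
As in Lemma \ref{lemma:reg}, $\bar m/2$ is the density of a vector $W=Y+\sqrt vZ$, where $Z$ is standard normal and independent of $Y$. Thus $\nabla\log\bar m(x)=-v^{-1/2}\E(Z\mid W=x)$ and $\E(e^{\|Z\|^2/2}\mid W=x)=C_1/\bar m(x)$ for a constant $C_1$. Jensen's inequality gives $\|\nabla\log\bar m\|^2\le(2/v)\log(C_1/\bar m)$. Therefore $\|\nabla\log\rho\|\le A:=C\sqrt\ell$.

We next bound $\nabla f$ by the recursion of Jiang and Zhang (2009). Let $\partial$ be the derivative in one coordinate, and put $b_n^2=\int(\partial^nf)^2\rho$. These numbers are positive, and $b_n\le p(Cn)^{n/2}$ for $n\ge1$ by Plancherel's theorem. Integration by parts gives $b_n^2\le b_{n-1}b_{n+1}+Ab_{n-1}b_n$, that is,
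$$
b_n/b_{n-1}\le b_{n+1}/b_n+A.
$$
For $J=\lceil\ell\rceil$, one of the first $J$ ratios is at most $(b_J/b_0)^{1/J}\le C\sqrt\ell$. Hence $b_1/b_0\le C\sqrt\ell+JA$, and $\int\|\nabla f\|^2\rho\le C\ell^3b_0^2$, where $C$ does not depend on $C_0$.

On a cell $Q\subset\mathcal R$ of level $r$, the weight $\rho$ varies by a factor of at most two. Writing $f(Q)=\int_Qf$, we obtain from the Poincar\'e inequality
$$
\int_Qf^2\rho\le\frac{2f(Q)^2}{\bar m(Q)}+2\cdot8^{-2r}\int_Q\|\nabla f\|^2\rho.
$$
Summation gives $b_0^2\le p^{-2}+2\sum_Qf(Q)^2/\bar m(Q)+CC_0^{-6}b_0^2$. For large $C_0$ it follows that $\sum_Qf(Q)^2/\bar m(Q)\ge b_0^2/8$. By (\ref{eq:hel}),
$$
\bar\xi_{ij}^2\ge\frac{\Lambda_{ij}}{32r^2d_r}\ge\frac{c\Lambda}{\ell^{2N}(\log\ell)^2}\to\infty,
$$
as required.
\end{proof}

In particular, if $\Lambda\ge(\log p)^{2N+1}$ in Model G, the threshold $t_p=\log\log p$ recovers both $K$ and the clusters.

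\section{The necessary and sufficient condition}\label{section:4}

We first bound the influence of one or two arguments on a symmetric function. Part c) below is a version of the level-two inequality for Boolean functions (see O'Donnell, 2014). Put $\omega(x)=x\log(e/x)$ and $\omega(0)=0$. On $[0,1]$ this function is increasing, concave and subadditive, and $x\le\omega(x)\le2\sqrt x$.

\begin{lemma}\label{lemma:level}
Let $V_1,\dots,V_n$ be i.i.d., $n\ge2$, and let $\Psi\in[0,1]$ be a symmetric function of them with mean $\alpha$. Let $h(V_1)$ and $h'(V_1)$ have mean zero and $L^2$ norms $\|h\|$ and $\|h'\|$. Then:
\begin{description}
\item[a)] $|\E\Psi h(V_1)|\le\|h\|/\sqrt n$;
\item[b)] $|\E\Psi h(V_1)h'(V_2)|\le2\|h\|\|h'\|/n$;
\item[c)] if $|h|\le T$, then $|\E\Psi h(V_1)h(V_2)|\le(C/n)\{\|h\|^2\omega(\alpha)+T^2/\sqrt n\}$, with $C$ absolute.
\end{description}
\end{lemma}
\begin{proof}
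For a) and b), average over all indices or pairs of indices, and apply the Cauchy--Schwarz inequality. For c), let $S=n^{-1/2}\sum_ah(V_a)$ and $S'=n^{-1}\sum_ah(V_a)^2$. The expectation equals $\E\Psi(S^2-S')/(n-1)$, and $\E\Psi S'\le\alpha\|h\|^2+T^2/\sqrt n$. Bernstein's inequality gives $(\E|S|^{2k})^{1/k}\le C(k\|h\|^2+k^2T^2/n)$ for real $k\ge1$. We may assume $\alpha>0$ and take $k=\log(e/\alpha)$. By H\"older's inequality,
$$
\E\Psi S^2\le\alpha^{1-1/k}(\E|S|^{2k})^{1/k}\le C\{\|h\|^2\omega(\alpha)+T^2/n\},
$$
since $\alpha^{-1/k}\le e$ and $\alpha k^2$ is bounded.
\end{proof}

In the next proof we extract a common component from many distributions. Balle et al. (2019) use the same device, under the name of privacy blanket.

\begin{lemma}\label{lemma:shuffle}
Fix $B>0$, $c_0\in(0,1]$, $\gamma\in(0,1/2]$ and a positive function $g$. Let $q_1,\dots,q_p\le B$ be probability densities, at least $c_0p$ of which dominate $g$. Put
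$$
\bar q=\frac1p\sum_sq_s,\qquad M=\int\frac{\sum_sq_s^2}{\sum_sq_s}\,g^{-2\gamma},\qquad \varepsilon=p^{-\gamma/20}.
$$
For a symmetric function $\Phi\in[0,1]$ of $p$ arguments, let $a_0=\int\Phi\bigotimes_sq_s$ and $a_1=\int\Phi\,\bar q^{\otimes p}$. Then, for large $p$,
$$
\Big|\log\log\frac{2e}{a_0+\varepsilon}-\log\log\frac{2e}{a_1+\varepsilon}\Big|\le CM.
$$
The constant $C$ and the lower bound on $p$ depend only on $B,c_0,\gamma$ and $g$.
\end{lemma}
\begin{proof}
\emph{Interpolation.} For $0\le t\le1$, let $P_s=(1-t)q_s+t\bar q$ and $a(t)=\int\Phi\bigotimes_sP_s$. Let $\mathcal I_{su}(f_1,f_2)$ be the same integral with $P_s,P_u$ replaced by $f_1,f_2$. This bilinear form is symmetric because $\Phi$ is. Since $\bar q-q_s=p^{-1}\sum_u(q_u-q_s)$, pairing $(s,u)$ with $(u,s)$ gives
\begin{equation}\label{eq:der}
a'(t)=\frac1p\sum_{s\ne u}\mathcal I_{su}(q_u-q_s,P_u)=\frac{1-t}p\sum_{s<u}\mathcal I_{su}(q_u-q_s,q_u-q_s).
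\end{equation}

\emph{The common component.} Fix $t>0$ and write $(1-t)g+t\bar q=b\nu$, where $\nu$ is a probability density and $\int g\le b\le1$. Then $\nu\ge c_0g$ and $\nu\ge t\bar q$, so $\nu\ge(c_0g)^\gamma(t\bar q)^{1-\gamma}$. Put $\|f\|_*^2=\int f^2g^{-\gamma}/\nu$. Since $g\le B$, we have $\int f^2/\nu\le C\|f\|_*^2$. Using also $\bar q\le B$, we get
\begin{equation}\label{eq:beta}
c\le\beta:=\frac1p\sum_s\|q_s\|_*^2\le CMt^{\gamma-1}.
\end{equation}

Fix $s<u$, and let $n=\lfloor(c_0p/2)\int g\rfloor$. If $q_r\ge g$, then $P_r\ge b\nu$. For each such $r\ne s,u$, generate the $r$-th argument by tossing a coin with success probability $b$, and drawing from $\nu$ on success and from $(P_r-b\nu)/(1-b)$ on failure. With probability $1-O(e^{-cp})$, there are at least $n-2$ successes.

On this event, put $x_1,x_2$ in positions $s,u$ and $x_3,\dots,x_n$ in the first $n-2$ successful positions. Let $\Psi(x_1,\dots,x_n)$ be the expectation of $\Phi$ times the indicator of the event, taken over the coins and the other arguments. Then $\Psi\in[0,1]$ is symmetric. For i.i.d. $V_a\sim\nu$ and $f_1,f_2$ with $L^1$ norms at most two,
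$$
\mathcal I_{su}(f_1,f_2)=\E\Big[\Psi\,\frac{f_1}\nu(V_1)\frac{f_2}\nu(V_2)\Big]+O(e^{-cp}).
$$
Let $\alpha_{su}=\E\Psi$. We have $a(t)=\mathcal I_{su}(P_s,P_u)$ and
$$
P_s\otimes P_u-\nu\otimes\nu=(P_s-\nu)\otimes P_u+\nu\otimes(P_u-\nu).
$$
Apply Lemma \ref{lemma:level} a) to both terms, after integrating out $x_2$ in the first. This gives $|\alpha_{su}-a(t)|\le C(\|P_s\|_*+\|P_u\|_*)/\sqrt p$. By convexity $p^{-1}\sum_s\|P_s\|_*^2\le\beta$. Hence the average of $\omega(|\alpha_{su}-a(t)|)$ over all pairs is at most $C(\beta/p)^{1/4}$.

\emph{Truncation.} Let $f=q_u-q_s$, $h=f/\nu$ and $R=p^{1/10}$. Let $h_1$ be $h\bm1\{g\ge1/R\}$ minus its mean under $\nu$. Then $|h_1|\le CR$, and in $L^2(\nu)$
$$
\|h_1\|\le C\|f\|_*,\qquad\|h-h_1\|\le R^{-\gamma/2}\|f\|_*.
$$
Apply Lemma \ref{lemma:level} c) to $h_1$, and part b) to the terms containing $h-h_1$. By the subadditivity of $\omega$,
$$
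p|\mathcal I_{su}(f,f)|\le C\Big\{\|f\|_*^2\big(\omega(a(t))+R^{-\gamma/2}\big)+R^2\omega(|\alpha_{su}-a(t)|)+R^2p^{-1/2}\Big\}.
$$
We insert this in (\ref{eq:der}) and use (\ref{eq:beta}). Since $R^{-\gamma/2}=\varepsilon$ and $R^2p^{-1/4}\le\varepsilon$,
$$
|a'(t)|\le CMt^{\gamma-1}\{\omega(a(t))+\varepsilon\}.
$$
For $y=(a+\varepsilon)/2$, concavity gives $\omega(a)+\varepsilon\le2\omega(y)$. The derivative of $\log\log(e/y)$ is $-y'/\omega(y)$, so its modulus is at most $CMt^{\gamma-1}$. Integration over $(0,1]$ completes the proof.
\end{proof}

We return to a regular model and fix $z$. Given the latent elements of all $N$ rows, the columns are independent. Denote their conditional densities by $q_s$, so that $\E\bar q=m$.

\begin{lemma}\label{lemma:transfer}
In a regular model, $p\int(\bar q-m)^2/m=O_P(1)$. Moreover, for any sequence of symmetric functions $\Phi\in[0,1]$:
\begin{description}
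\item[a)] $\E\Phi(W_1,\dots,W_p)\to0$ if and only if $\int\Phi\,\bar q^{\otimes p}\to0$ in probability;
\item[b)] if $\int\Phi\,m^{\otimes p}\to0$, then $\E\Phi(W_1,\dots,W_p)\to0$.
\end{description}
\end{lemma}
\begin{proof}
The rows are independent, so the columns satisfy (A)--(C) with $L$, $B^N$, $c_0^N$, $g^{\otimes N}$ and $w^{\otimes N}$. We write $g,w$ for the last two. Weak dependence and (C) give $\Var\,\bar q(x)\le Lw(x)m(x)/p$. Hence $p\int(\bar q-m)^2/m$ has mean at most $L\int w<\infty$.

By Chebyshev's inequality, at least $c_0^Np/2$ of the $q_s$ dominate $g$ with probability tending to one. To bound $M$, fix $x$ and let $S=\sum_sq_s(x)^2$, so that $\E S\le p\,w(x)m(x)$. If $\bar q(x)\ge m(x)/2$, then $S/\sum_sq_s(x)\le2S/\{p\,m(x)\}$. The complementary event has probability at most $4Lw(x)/\{p\,m(x)\}$, and the ratio never exceeds $\sqrt S$. By the Cauchy--Schwarz inequality,
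$$
\E\frac{\sum_sq_s(x)^2}{\sum_sq_s(x)}\le(2+2\sqrt L)\,w(x).
$$
Thus $M=O_P(1)$ by (C). Lemma \ref{lemma:shuffle}, applied conditionally, proves a). Part b) follows from a) and
$$
\Big(\int\Phi\,\bar q^{\otimes p}\Big)^2\le\Big(1+\int\frac{(\bar q-m)^2}m\Big)^p\int\Phi\,m^{\otimes p},
$$
because the first factor on the right is $O_P(1)$.
\end{proof}

We can now prove the main result. The procedures in it are allowed to depend on the populations, but not on $z$.

\begin{prop}\label{prop:iff}
In a regular model, a symmetric label consistent procedure exists if and only if $\Lambda\to\infty$.
\end{prop}
\begin{proof}
Suppose that such a procedure exists. Fix $z$ and a pair with $z_i\ne z_j$. Let $\Phi$ be the probability, given the data, that the output is the partition defined by $z$. Let $\Phi^\tau$ be $\Phi$ evaluated after applying $\tau=\tau_{ij}$ to every column. Exchanging $z_i$ and $z_j$ preserves the cluster sizes and changes the partition. Hence $\E(1-\Phi)\to0$ and $\E\Phi^\tau\to0$ under $z$. By Lemma \ref{lemma:transfer} a),
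$$
\int\Phi\,\bar q^{\otimes p}\to1,\qquad\int\Phi\,(\bar q^\tau)^{\otimes p}\to0
$$
in probability. The Hellinger affinity $\{1-H^2(\bar q,\bar q^\tau)/2\}^p$ of these two products therefore tends to zero, and $pH^2(\bar q,\bar q^\tau)\to\infty$ in probability. By the triangle inequality,
$$
\sqrt{\Lambda_{ij}}\ge\sqrt p\,H(\bar q,\bar q^\tau)-2\sqrt p\,H(\bar q,m).
$$
The last term is $O_P(1)$ by Lemma \ref{lemma:transfer}, so $\Lambda_{ij}\to\infty$.

Conversely, let $\Lambda\to\infty$. Return the partition of a label vector $z'$ that maximizes $\prod_sm_{z'}(W_s)$. If $z'$ and $z$ define different partitions, there is a pair with $z'_i=z'_j$ and $z_i\ne z_j$. Then $m_{z'}^\tau=m_{z'}$, so $H(m_z,m_z^\tau)\le2H(m_z,m_{z'})$. Under $m_z^{\otimes p}$, the probability that $z'$ scores at least as high as $z$ is at most
$$
\{1-H^2(m_z,m_{z'})/2\}^p\le e^{-\Lambda/8}.
$$
There are finitely many $z'$, so Lemma \ref{lemma:transfer} b) gives label consistency.
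\end{proof}

By Propositions \ref{prop:FG} and \ref{prop:iff}, swap histogram clustering is consistent in Model F whenever any symmetric procedure is, including one that knows the populations.

\begin{proof}[Proof of the claims in Example \ref{example:1}]
Convexity of $H^2$ gives $\Lambda\le Cp\epsilon^2$. Let $z_i=1$ and $z_j=2$, and let $\phi$ be the standard normal density on $\R^N$. The derivative of $m-m^\tau$ at $\epsilon=0$ is
$$
\frac14\sum_{\mu=\pm1}\mu\{(x_j-\mu)^2-(x_i-\mu)^2\}\phi(x-\mu\bm1).
$$
This is nonzero when $x_i=-x_j\ne0$, so its integral over some fixed cell $Q$ is nonzero. Hence $|m(Q)-m^\tau(Q)|\ge c\epsilon$, and $\Lambda\ge\Gamma^2\ge cp\epsilon^2$. Propositions \ref{prop:basic} and \ref{prop:iff} now give the threshold $p^{-1/2}$.

A procedure based on the matrices named in the example is symmetric, and it is unchanged if we reverse the signs of the odd variables. After this reversal all means are one, and the variances of the second population are $1+\epsilon$ and $1-\epsilon$ equally often. For the new column law $m$ and $m_0=N_N(\bm1,I_N)$, Gaussian integration gives
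$$
\int\frac{m^2}{m_0}=\frac{(1-\epsilon^2)^{-n_2/2}+(1+\epsilon^2)^{-n_2/2}}2=1+O(\epsilon^4).
$$
Since $m_0^\tau=m_0$, the new index is $O(p\epsilon^4)$. It is bounded when $\epsilon=O(p^{-1/4})$, and Proposition \ref{prop:iff} rules out consistency.
\end{proof}

\section{The boundary for unknown populations}\label{section:5}

With Gaussian noise, no single procedure attains the condition $\Lambda\to\infty$ for all populations. In Model G$_1$ we can determine the order of the loss. The ratio $\log p/\log\log p$ is familiar as an effective dimension in the estimation of Gaussian mixtures (see Chen and Wu, 2026). Our proof follows the pattern of a quadratic statistic and a random sign prior from minimax testing (Ingster and Suslina, 2003).

\begin{prop}\label{prop:price}
Let $\lambda_p=(\log p/\log\log p)^{N/2}$.
\begin{description}
\item[a)] There is a symmetric procedure, using only the data and $K$, that is label consistent for every sequence of populations in Model G$_1$ with $\Lambda/\lambda_p\to\infty$.
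\item[b)] There is $c>0$ such that every procedure, symmetric or not, fails to be label consistent for some sequence in Model G$_1$ with independent variables and $\Lambda\ge c\lambda_p$ for all large $p$.
\end{description}
\end{prop}

\begin{proof}[Proof of a)]
We first put the columns in random order, which makes the procedure symmetric. By Lemma \ref{lemma:transfer} b), we may then assume that they are i.i.d. from $m$.

\emph{The procedure.} Let $n=\lfloor p/2\rfloor$, $J=\lceil5\ell/\log\ell\rceil$ and $\mathcal R=[-R,R)^N$, where $R=\lfloor\sqrt{\ell/N}\rfloor$. Divide $\mathcal R$ into unit cubes $Q$, and let $N_Q$ count the first $n$ columns that fall in $Q$. Let $\phi$ be the standard normal law on $\R^N$. For $\tau=\tau_{ij}$, define
$$
\hat m(x)=\phi(x)\frac{N_Q+N_{\tau Q}}{n\,\phi(Q)}\qquad(x\in Q).
$$
Consider the space of functions $P\phi\bm1_{\mathcal R}/\hat m$, where $P$ is a polynomial of degree at most $J$ with $P\circ\tau=-P$. Let $\bm e(x)$ be the vector formed by an orthonormal basis of this space in $L^2(\mathcal R,\hat m)$. It has at most $(J+1)^N$ entries. Put
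$$
T_{ij}=\frac1n\sum_{n<s,u\le2n,\ s\ne u}\bm e(W_s)^T\bm e(W_u),
$$
or $T_{ij}=0$ if some cube is empty. Apply single linkage to $(T_{ij})$.

\emph{The signal lies in $\mathcal R$ and has low degree.} Let $z_i\ne z_j$. Put $F=(m+m^\tau)/\phi$, $u=(m-m^\tau)/\phi$ and $I=\int u^2\phi/F$. By (\ref{eq:hel}), $I\ge\Lambda/p\ge1/p$ for large $p$. Norms below are those of $L^q(\phi)$.

The function $m/\phi$ is a mixture of the functions $\exp(x^Ty-\|y\|^2/2)$ with $y\in[-B,B]^N$. Hence $\|\nabla\log F(x)\|\le C$ and $|\log F(x)|\le C(1+\|x\|)$, so all fixed moments of $F$ and $1/F$ are bounded. Also, the Hermite component of $u$ of degree $k$ has $L^2$ norm at most $2C^k/\sqrt{k!}$.

Gaussian hypercontractivity states that $\|P\|_4\le3^{k/2}\|P\|_2$ for polynomials of degree at most $k$ (see O'Donnell, 2014). Let $P$ be the sum of the components of $u$ of degree at most $J$; it satisfies $P\circ\tau=-P$. Since $J!=p^{5+o(1)}$ and $C^J=p^{o(1)}$,
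$$
\|u-P\|_4\le p^{-2},\qquad\|u\|_4\le p^{o(1)}\|u\|_2+p^{-2}.
$$
H\"older's inequality gives $1/p\le I\le C\|u\|_4^2$, so the last term $p^{-2}$ can be absorbed. It also gives $\|u\|_2^2\le C\sqrt I\,\|u\|_4$. Together these imply $\|u\|_4^2\le p^{o(1)}I$. As $\phi(\mathcal R^c)\le p^{-c}$,
\begin{equation}\label{eq:tail}
\int_{\mathcal R^c}u^2\phi/F\le\|u\|_4^2\,\|1/F\|_4\,\phi(\mathcal R^c)^{1/4}=o(I).
\end{equation}

\emph{Mean and variance.} There are $O(\ell^{N/2})$ cubes, each with $m(Q)\ge p^{-1/2-o(1)}$, and $m/\phi$ varies by a bounded factor on each. By Chebyshev's inequality, with probability tending to one,
$$
c\,(m+m^\tau)\le\hat m\le C(m+m^\tau)\quad\text{on }\mathcal R
$$
for every pair $i,j$. Condition on first $n$ columns for which this holds. Then $\int\bm e\bm e^Tm$ has bounded operator norm. With $\bm\theta=\int\bm e\,m$, the variance formula for $U$-statistics gives
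$$
\E T_{ij}=(n-1)\|\bm\theta\|^2,\qquad\Var\,T_{ij}\le C(\lambda_p^2+n\|\bm\theta\|^2).
$$
Since $\bm e\circ\tau=-\bm e$, we have $2\bm\theta=\int\bm e\,(m-m^\tau)$. Within a cluster this is zero, so $T_{ij}=O_P(\lambda_p)$. Between clusters, $2\bm\theta$ is the coefficient vector of the projection of $u\phi/\hat m$ onto our space. By (\ref{eq:tail}),
$$
4\|\bm\theta\|^2\ge\int_{\mathcal R}\frac{u^2\phi^2}{\hat m}-\int_{\mathcal R}\frac{(u-P)^2\phi^2}{\hat m}\ge cI-Cp^{-4}.
$$
Thus $T_{ij}\ge c\Lambda$ with probability tending to one, and single linkage is consistent.
\end{proof}

\begin{proof}[Proof of b)]
We construct random populations whose column laws vary in about $\lambda_p^2$ orthogonal directions.

\emph{Orthonormal perturbations.} Let $J=\lfloor\ell/(30N^2\log\ell)\rfloor$ and $n=NJ$. On $\R$, consider the density $f_0(x)=(n+1)^{-1}\sum_{j=0}^n\phi_1(x-j/n)$ and the $n$-dimensional space of functions
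$$
e(x)=\frac{\sum_jc_j\phi_1(x-j/n)}{\sum_j\phi_1(x-j/n)},\qquad\sum_jc_j=0.
$$
They have mean zero under $f_0$. Choose an orthonormal basis $e_1,\dots,e_n$ in $L^2(f_0)$.

If $e$ has norm one, the Fourier transform of $ef_0$ is bounded by one. Evaluating it at $0,1/n,\dots,1$ shows that the polynomial $\sum_jc_jy^j$ has modulus at most $2(n+1)$ at the points $y=\exp(\mathrm{i}k/n^2)$, $0\le k\le n$. These points are at least $1/(2n^2)$ apart. Lagrange interpolation gives, for large $p$,
$$
\sup|e|\le\max_j|c_j|\le A:=2(n+1)^2(4n^2)^n\le p^{1/(10N)}.
$$

\emph{The prior.} Split $\{1,\dots,n\}$ into $N$ blocks of size $J$. Let $\mathcal A$ be their Cartesian product, of size $d=J^N\asymp\lambda_p^2$. For a small constant $\kappa>0$, put
$$
\eta=\frac1{4NA},\qquad b^2=\frac\kappa{p\sqrt d},\qquad\epsilon=bd\,\eta^{-(N-1)}.
$$
Then $\epsilon A\le p^{-2/5+o(1)}$. Draw independent uniform signs $\vartheta=(\vartheta_a)_{a\in\mathcal A}$. Next, independently for each variable $s$, draw $a$ uniformly from $\mathcal A$ and independent uniform signs $\zeta_1,\dots,\zeta_{N-1}$, and set
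$$
F_{ks}=f_0\Big(1+\eta\sum_{j<N}\zeta_je_{a_j}+k\epsilon\,\vartheta_a\zeta_1\cdots\zeta_{N-1}e_{a_N}\Big).
$$
For large $p$, this is a mixture of the densities $\phi_1(\cdot-j/n)$ whose weights lie between $1/2$ and $3/2$ times $(n+1)^{-1}$. With independent variables, these populations belong to Model G$_1$.

Given only $\vartheta$ and $z$, the columns are i.i.d., with a density that we call $\pi_\vartheta$. Let $\pi_0$ be this density for $\epsilon=0$. It is exchangeable and does not depend on $\vartheta$ or $z$. Both densities lie between $2^{-N}f$ and $2^Nf$, where $f=f_0^{\otimes N}$.

Expand $\pi_\vartheta$ in $\epsilon$. In the linear term, averaging over the $\zeta_j$ retains only those products in which the other $N-1$ factors supply each $\zeta_j$ once. Hence
$$
\pi_\vartheta=\tilde\pi_\vartheta+O((\epsilon A)^2)f,\qquad\tilde\pi_\vartheta:=\pi_0+bf\sum_{a\in\mathcal A}\vartheta_aU_a,
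$$
where, summing over the permutations $\sigma$ of $\{1,\dots,N\}$,
$$
U_a(x)=\sum_\sigma z_{\sigma(N)}\prod_{j=1}^Ne_{a_j}(x_{\sigma(j)}).
$$
Here $\tilde\pi_\vartheta$ is a probability density comparable to $f$, and
\begin{equation}\label{eq:rem}
pH^2(\pi_\vartheta,\tilde\pi_\vartheta)\le Cp(\epsilon A)^4\to0
\end{equation}
uniformly in $\vartheta$. The products indexed by $(a,\sigma)$ are orthonormal in $L^2(f)$, because the blocks are disjoint.

\emph{The index is large.} If $z_i\ne z_j$, the functions $U_a-U_a\circ\tau_{ij}$ are orthogonal in $L^2(f)$, with squared norms $2(N-1)!(z_i-z_j)^2$. Hence $pH^2(\tilde\pi_\vartheta,\tilde\pi_\vartheta^\tau)\ge cpb^2d=c\kappa\sqrt d$. Given $\vartheta$, the law $m$ of the realized populations is an average of $p$ i.i.d. densities, each at most $2^Nf$, with mean $\pi_\vartheta$. Thus $\E\,pH^2(m,\pi_\vartheta)\le8^N$. By (\ref{eq:rem}) and the triangle inequality, $\Lambda\ge c\kappa\lambda_p$ with prior probability tending to one.

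\emph{The labels cannot be found.} The matrix $G_{aa'}=\int U_aU_{a'}f^2/\pi_0$ has bounded operator norm. For an independent copy $\vartheta'$ of $\vartheta$,
$$
\int\frac{(\E_\vartheta\tilde\pi_\vartheta^{\otimes p})^2}{\pi_0^{\otimes p}}
=\E(1+b^2\vartheta^TG\vartheta')^p
\le\E\exp\Big(\frac{p^2b^4\|G\vartheta\|^2}2\Big)\le e^{C\kappa^2}.
$$
Choose $\kappa$ so that the right side is at most $5/4$. By (\ref{eq:rem}), for every $z$, the prior mixture of the laws of the data is within $1/4+o(1)$ of $\pi_0^{\otimes p}$ in total variation. For two label vectors with different partitions, the two average error probabilities of any procedure therefore sum to at least $1/2-o(1)$. Consequently, for each large $p$, there are populations with $\Lambda\ge c\kappa\lambda_p$ for which one of the two error probabilities is at least $1/5$.
\end{proof}

\section{Conclusion}\label{section:6}

For regular models with a fixed sample size, the index $\Lambda$ decides whether a symmetric procedure can recover the clusters. The conditions of Terada (2013) and of Sarkar and Ghosh (2020) are particular ways of making it diverge. Swap histogram clustering attains the exact condition in Model F and comes within a power of $\log p$ of it in Model G. In Model G$_1$, the cost of not knowing the populations is of exact order $(\log p/\log\log p)^{N/2}$.

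The necessity result does not cover procedures that use a known ordering or grouping of the variables. We do not claim that the logarithmic power in Proposition \ref{prop:FG} b) is the best one for unequal noise variances. Finally, the results are asymptotic in $p$, and the number of cells is exponential in $N$. We have not studied the method numerically, and a version suited to moderate $p$ remains to be developed.

\begin{thebibliography}{99}

\bibitem{ahn}
\textsc{Ahn, J., Lee, M. H., and Yoon, Y. J.} (2012).
Clustering high dimension, low sample size data using the maximal data piling distance.
\textit{Statist. Sinica} \textbf{22} 443--464.

\bibitem{balle}
\textsc{Balle, B., Bell, J., Gasc\'on, A., and Nissim, K.} (2019).
The privacy blanket of the shuffle model.
In \textit{Advances in Cryptology, CRYPTO 2019}.

\bibitem{bowker}
\textsc{Bowker, A. H.} (1948).
A test for symmetry in contingency tables.
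\textit{J. Amer. Statist. Assoc.} \textbf{43} 572--574.

\bibitem{chenwu}
\textsc{Chen, J. and Wu, Y.} (2026).
Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation.
arXiv:2605.02070.

\bibitem{chenyang}
\textsc{Chen, X. and Yang, Y.} (2021).
Cutoff for exact recovery of Gaussian mixture models.
\textit{IEEE Trans. Inform. Theory} \textbf{67}. arXiv:2001.01194.

\bibitem{hall}
\textsc{Hall, P., Marron, J. S., and Neeman, A.} (2005).
Geometric representation of high dimension, low sample size data.
\textit{J. R. Statist. Soc. B} \textbf{67} 427--444.

\bibitem{han}
\textsc{Han, Y. and Niles-Weed, J.} (2024).
Approximate independence of permutation mixtures.
arXiv:2408.09341.

\bibitem{ingster}
\textsc{Ingster, Yu. I. and Suslina, I. A.} (2003).
\textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem{jiang}
\textsc{Jiang, W. and Zhang, C.-H.} (2009).
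General maximum likelihood empirical Bayes estimation of normal means.
\textit{Ann. Statist.} \textbf{37} 1647--1684.

\bibitem{jin}
\textsc{Jin, J., Ke, Z. T., and Wang, W.} (2017).
Phase transitions for high dimensional clustering and related problems.
\textit{Ann. Statist.} \textbf{45}. arXiv:1502.06952.

\bibitem{liang}
\textsc{Liang, Y. and Han, Y.} (2025).
Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions.
arXiv:2509.12584.

\bibitem{ndaoud}
\textsc{Ndaoud, M.} (2022).
Sharp optimal recovery in the two component Gaussian mixture model.
\textit{Ann. Statist.} \textbf{50}. arXiv:1812.08078.

\bibitem{odonnell}
\textsc{O'Donnell, R.} (2014).
\textit{Analysis of Boolean Functions}. Cambridge University Press.

\bibitem{sarkar}
\textsc{Sarkar, S. and Ghosh, A. K.} (2020).
On perfect clustering of high dimension, low sample size data.
\textit{IEEE Trans. Pattern Anal. Mach. Intell.} \textbf{42}. arXiv:1612.09121.

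\bibitem{terada}
\textsc{Terada, Y.} (2013).
Clustering for high-dimension, low-sample size data using distance vectors.
arXiv:1312.3386.

\bibitem{yata}
\textsc{Yata, K. and Aoshima, M.} (2015).
Principal component analysis based clustering for high-dimension, low-sample-size data.
arXiv:1503.04525.

\end{thebibliography}
\end{document}
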